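\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bth}{\bm\theta}
\newcommand{\bvt}{\bm\vartheta}
\newcommand{\bta}{\bm\tau}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{Honest Adaptive Intervals with Exceptions\\ for the Dynamic Bradley-Terry Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for a dynamic ranking must account for a smoothing bias of unknown size. For a single curve, an interval that is valid for rough signals cannot have a faster rate on smooth ones. This paper determines how far that obstacle recedes when $n$ items are ranked together and fewer than $k$ of their intervals may fail. We consider the dynamic Bradley-Terry model with bounded scores, a Poisson schedule with known rates and a spectral gap, and about $N$ comparisons per item. Intervals for the current scores must be valid on a known H\"older ball of exponent $\beta_0$, and short when all scores have an unknown exponent $\beta>\beta_0$. For $\beta_0\geqslant\beta/(2\beta+1)$, $n$ above an absolute constant and every $k\leqslant n/5$, we find the optimal length up to logarithmic factors. One procedure attains it for all these $k$ and all $\beta$ up to the order of its kernel. With $k\leqslant\sqrt n$, extra smoothness gains at most logarithmic factors. When $n$ is a power of $N$, the number of exceptions needed for the full rate $N^{-\beta/(2\beta+1)}$ follows a staircase with infinitely many steps, descending to $n^{(\beta+1)/(2\beta+1)}$. If a fixed fraction of at most one fifth may fail, the optimal length is of exact order $N^{-\beta/(2\beta+1)}+(N\sqrt n)^{-\beta_0/(2\beta_0+1)}$ for all $0<\beta_0<\beta$.
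\end{abstract}

\tableofcontents

\section{Introduction}\label{sec_intro}

Dynamic rankings are used to say how strong each team, player or product is now, and how likely it is to win its next comparison. Such statements need a measure of uncertainty. The standard framework is the model of \citet{BT} with scores that vary over time, and its estimators average recent outcomes. Their variance is easy to assess. Their bias depends on how fast the scores have been moving, which is unknown. This paper is about intervals that account for that bias.

Error bounds for smoothed estimators are due to \citet{Bong} for maximum likelihood and to \citet{Karle} for a spectral method. \citet{Tian} took up predictive inference. They proved that a fixed number of coordinates of their Kernel Rank Centrality (KRC) estimator are asymptotically normal when the scores have three derivatives. The limit has an explicit bias, which their data analysis leaves out of the intervals. The distribution theory of \citet{Lu} also assumes a given degree of smoothness. The static model, where this bias does not arise, has a detailed entrywise theory \citep{Gao,Han,Yang}.

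The difficulty is intrinsic. By \citet{Low}, a confidence interval for the value of one curve, if valid over a rough class, has the rough rate even when the curve is smooth. Two ways around this are known. One removes troublesome curves from the model \citep{Gine,Hoffmann}. The other relaxes coverage, to a ball \citep{Li,Baraud,Carpentier}, to a surrogate curve \citep{Genovese}, to most points of a curve \citep{CLM}, or to an average over many parameters \citep{Armstrong}. A ranking has a natural relaxation, namely the $k$-familywise error rate of \citet{Lehmann}: with high probability, fewer than $k$ of the $n$ intervals miss their targets. The case $k=1$ is simultaneous inference, and $k\asymp n$ is a high-probability form of average coverage. We ask how many exceptions must be allowed before the intervals can adapt.

The main contribution is an answer for every $k\leqslant n/5$, for large $n$ and well-connected Poisson schedules with known rates. Let the guaranteed smoothness be $\beta_0$ and the actual smoothness of all scores be $\beta$. Under the condition $\beta_0\geqslant\beta/(2\beta+1)$, which holds whenever $\beta_0\geqslant1/2$, we prove upper and lower bounds on the length that agree up to logarithmic factors. The rate has infinitely many regimes, one for each even moment of the bias across items. For example, take $\beta_0=1$, $\beta=2$, and one expected comparison per pair. Up to logarithms, simultaneous intervals have length $n^{-1/3}$, and the estimation rate $n^{-2/5}$ is reached exactly when $k\gtrsim n^{7/10}$. For a fixed fraction of exceptions we remove both the logarithms and the condition on $\beta_0$. We also show that the gain requires nearly all items to be smooth.

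Several tools are borrowed. Confidence sets based on an estimated squared error go back to \citet{Li}. Unbiased estimation of even powers and lower bounds by moment matching come from \citet{LNS}; see also \citet{CaiLow}, and \citet{Ingster} for testing approximate hypotheses. We combine these across time scales and choose the moment separately at each scale. To our knowledge, the resulting dependence on $k$ and the critical exponent $(\beta+1)/(2\beta+1)$ are new.

Section \ref{sec_model} states the model and the inference problem. Section \ref{sec_method} constructs the intervals. Section \ref{sec_theory} gives the theory, and Section \ref{sec_disc} discusses its limits. All proofs are in the appendix.

\section{Dynamic Bradley-Terry model}\label{sec_model}

There are $n\geqslant2$ items with log-scores $\bth(t)=(\theta_1(t),\dots,\theta_n(t))^\top$, $t\in[0,1]$, normalized by $\sum_i\theta_i(t)=0$. Write $\sigma(x)=1/(1+e^{-x})$. The target is $\bth(1)$, which determines the ranking and the winning probabilities at the end of the observation period.

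\begin{assumption}[Dynamic Bradley-Terry model]\label{A_bt}
Each pair $\{i,j\}$ is compared at the times of an independent Poisson process on $[0,1]$ with known rate $M_{ij}\geqslant0$. Given these times, the outcomes are independent, and $i$ beats $j$ at time $t$ with probability $\sigma(\theta_i(t)-\theta_j(t))$.
\end{assumption}

\begin{assumption}[Connectivity]\label{A_graph}
We have $N:=\max_i\sum_{j\neq i}M_{ij}\geqslant2$. The second smallest eigenvalue of $\bm{\mathcal L}=\sum_{i<j}M_{ij}(\bm e_i-\bm e_j)(\bm e_i-\bm e_j)^\top$ is at least $\lambda N$, for a constant $\lambda>0$.
\end{assumption}

Equal rates $M_{ij}=M$ give $N=(n-1)M$ and $\lambda=1$. The rate $M$ may be far below one, so most pairs may never meet. Expanders of bounded degree are also allowed. Corollary \ref{cor_fixed} treats the design of \citet{Tian}, in which each pair has a fixed number of comparisons.

For $s>0$ and $m=\lceil s\rceil-1$, let $\|f\|_{C^s}$ be the largest of $\|f\|_\infty,\dots,\|f^{(m)}\|_\infty$ and the $(s-m)$-H\"older constant of $f^{(m)}$. Fix $L>0$ and put
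$$\Theta_s=\Big\{\bth:\ \sum_i\theta_i\equiv0,\ \max_i\|\theta_i\|_{C^s}\leqslant L\Big\}.$$
These classes shrink as $s$ grows. We regard $L$ and a minimal exponent $\beta_0>0$ as known.

Fix $\eta\in(0,1/5]$. Possibly randomized intervals $I_1,\dots,I_n$ are called \emph{$k$-honest} if
\begin{equation}\label{honest}
\sup_{\bth\in\Theta_{\beta_0}}\Pp_{\bth}\big(\#\{i:\theta_i(1)\notin I_i\}\geqslant k\big)\leqslant\eta .
\end{equation}
Let $\bar\ell=n^{-1}\sum_i|I_i|$ be their average length. For $\beta>\beta_0$ we study
$$\ell_k^*=\inf_{k\text{-honest}}\ \sup_{\bth\in\Theta_\beta}\E_{\bth}\bar\ell .$$

Throughout, $\alpha=k/n$, $\Lambda=\log(nN)$ and $P=\lceil\log n\rceil$. For $\bm x\in\mathbb R^n$ we write $|\bm x|_r=(n^{-1}\sum_i|x_i|^r)^{1/r}$ and $|\bm x|_\infty=\max_i|x_i|$. Unless stated otherwise, the positive constants $c,C$ depend only on $\beta_0,\beta,L,\lambda,\eta$ and the kernel introduced below.

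\section{Multiscale Moment Intervals}\label{sec_method}

\subsection{Method}

Let $\mathcal B=\{\bvt\in[-L,L]^n:\sum_i\vartheta_i=0\}$, and define the winning rates
$$\tau_i(\bvt)=\frac1N\sum_{j\neq i}M_{ij}\sigma(\vartheta_i-\vartheta_j)\in[0,1].$$
Let $\Pi_i$ be the set of times at which item $i$ wins. Every comparison has exactly one winner. By Poisson marking and superposition, $\Pi_1,\dots,\Pi_n$ are therefore \emph{independent} Poisson processes with intensities $N\tau_i(\bth(t))$.

\begin{assumption}[Kernel]\label{A_kernel}
The kernel $K$ is bounded and vanishes outside $[0,1]$. For some $\bar\beta\geqslant\beta_0$, it satisfies $\int K=1$ and $\int u^lK(u)\,du=0$ for all integers $1\leqslant l<\bar\beta$.
\end{assumption}

For $0<b\leqslant1$ put $K_b(t)=b^{-1}K((1-t)/b)$ and
$$\hat\tau_i^{\,b}=\frac1N\sum_{t\in\Pi_i}K_b(t),\qquad \tau_i^b=\E\hat\tau_i^{\,b}=\int_0^1K_b(t)\tau_i(\bth(t))\,dt .$$
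If $\bth\in\Theta_s$, the chain rule bounds $\|\tau_i(\bth(\cdot))\|_{C^s}$ in terms of $s$ and $L$. Taylor's formula at $t=1$ then gives, for $s\leqslant\bar\beta$,
\begin{equation}\label{bias}
|\bta^b-\bta(\bth(1))|_\infty\leqslant B_sb^s,
\end{equation}
where $B_s$ depends only on $s$, $L$ and $K$.

The bias at one bandwidth is a sum of increments between successive smaller bandwidths. At a small bandwidth, the increment of a single item is lost in noise. Its even moments across items can still be estimated. For a bounded function $f$, an integer $p\geqslant1$ and $\gamma\in(0,1]$, let
\begin{equation}\label{ustat}
\hat V_p(f)=\frac1n\sum_{i=1}^n\ \sum_{\substack{t_1,\dots,t_{2p}\in\Pi_i\\ \text{distinct}}}\ \prod_{l=1}^{2p}\frac{f(t_l)}N,
\qquad
T_p(f)=\frac1{\sqrt n}\Big(\frac{4p\|f\|_{L^2}}{\gamma\sqrt N}\Big)^{2p},
\end{equation}
where the inner sum is over ordered tuples. Set
$$\hat W_p(f)=\big(2\hat V_p(f)+2T_p(f)\big)_+^{1/(2p)}.$$
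Lemma \ref{lem_moment} shows that this is an upper confidence bound for $|\bm v|_{2p}$, where $v_i=\int f(t)\tau_i(\bth(t))\,dt$.

Now let $J=\lceil\log_2N\rceil$, $b_j=2^{-j}$, $f_j=K_{b_{j+1}}-K_{b_j}$ and $\gamma=\eta/(16JP)$. The allowance for the $j$th increment is
\begin{equation}\label{dj}
d_{j,k}=\min\Big\{2B_{\beta_0}b_j^{\beta_0},\ \min_{1\leqslant p\leqslant P}(J/\alpha)^{1/(2p)}\hat W_p(f_j)\Big\},\qquad 0\leqslant j<J.
\end{equation}
With $\Lambda_0=\log(4n(J+1)/\eta)$, put
$$z_j=\|K\|_\infty\Big(\sqrt{\frac{2\Lambda_0}{Nb_j}}+\frac{\Lambda_0}{Nb_j}\Big),\qquad g_0=\lambda\sigma'(2L),\qquad\Gamma=\frac{1+\log n}{g_0}.$$
The radius around a center $\bvt\in\mathcal B$ is
\begin{equation}\label{radius}
\hat r_k(\bvt)=\Gamma\min_{0\leqslant j\leqslant J}\Big\{|\bta(\bvt)-\hat{\bta}^{b_j}|_\infty+z_j+\sum_{l=j}^{J-1}d_{l,k}+B_{\beta_0}b_J^{\beta_0}\Big\}.
\end{equation}

\begin{algorithm}[h]
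\caption{Multiscale moment intervals}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The comparisons, the rates $M_{ij}$, the kernel, $\beta_0$, $L$, $\eta$, $k$, and optionally a center $\bvt\in\mathcal B$.
\ENSURE Intervals for $\theta_1(1),\dots,\theta_n(1)$.
\STATE Compute $\hat{\bta}^{b_j}$ and $d_{j,k}$ at every scale.
\STATE If no center is supplied, let $\bvt$ minimize $\hat r_k$ over $\mathcal B$.
\RETURN $I_i=[\vartheta_i-\hat r_k(\bvt),\ \vartheta_i+\hat r_k(\bvt)]$ for $1\leqslant i\leqslant n$.
\end{algorithmic}
\end{algorithm}

The center may be any estimate in $\mathcal B$ computed from the same data, for instance KRC log-scores or Elo ratings projected onto $\mathcal B$. No sample splitting is needed. The inner sum in \eqref{ustat} is $(2p)!$ times an elementary symmetric polynomial, so all the $\hat V_p(f_j)$ together cost $O(JP)$ operations per comparison.

\subsection{Winning probabilities and ranks}

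Suppose that fewer than $k$ intervals fail, and write $r=\hat r_k(\bvt)$. For any two covered items, the probability that $i$ beats $j$ at time $1$ lies between $\sigma(\vartheta_i-\vartheta_j-2r)$ and $\sigma(\vartheta_i-\vartheta_j+2r)$. For any covered item $i$, the number of stronger items lies between
$$\#\{j:\vartheta_j>\vartheta_i+2r\}-(k-1)\quad\text{and}\quad\#\{j\neq i:\vartheta_j>\vartheta_i-2r\}+(k-1).$$
Thus \eqref{honest} yields a table of predictions and a leaderboard with the same guarantee.

\section{Learning Theory}\label{sec_theory}

Assumptions \ref{A_bt}--\ref{A_kernel} are in force in this section, and $n_0$ denotes a sufficiently large absolute constant. The first result holds in finite samples and bounds all order statistics of the error at once.

\begin{theorem}[Coverage]\label{thm_cover}
For every $\bth\in\Theta_{\beta_0}$, with probability at least $1-\eta$,
$$\#\{i:|\theta_i(1)-\vartheta_i|>\hat r_k(\bvt)\}<k\qquad\text{for all }1\leqslant k\leqslant n\text{ and all }\bvt\in\mathcal B.$$
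\end{theorem}

To describe the length, let $X=\max(1,k/\sqrt n)$ and $N_p=NX^{1/(p+1)}$ for integers $p\geqslant0$. Define
\begin{equation}\label{rate}
\rho_0=N_0^{-\frac{\beta_0}{2\beta_0+1}},\qquad
\rho_p=\min\Big\{N_p^{-\frac{\beta_0}{2\beta_0+1}},\ \Big(\frac nk\Big)^{\frac1{2p(2\beta+1)}}N_p^{-\frac{\beta}{2\beta+1}}\Big\}\quad(p\geqslant1),
\end{equation}
and $\rho^*=\sup_{p\geqslant0}\rho_p$. Letting $p\to\infty$ shows that $\rho^*\geqslant N^{-\beta/(2\beta+1)}$.

\begin{theorem}[Optimal length]\label{thm_main}
Let $\beta/(2\beta+1)\leqslant\beta_0<\beta\leqslant\bar\beta$, $n\geqslant n_0$ and $1\leqslant k\leqslant n/5$. Then
$$c\Lambda^{-1}\rho^*\leqslant\ell_k^*\leqslant C\Lambda^6\rho^*.$$
Algorithm \ref{alg} with its default center attains the upper bound, and it does not use $\beta$. For any other data-dependent center $\bvt\in\mathcal B$ and any $\bth\in\Theta_\beta$,
$$\E\hat r_k(\bvt)\leqslant C\Lambda^6\rho^*+C\Lambda\,\E|\bvt-\bth(1)|_\infty.$$
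\end{theorem}

The rate is easiest to read in the form
\begin{equation}\label{var}
\rho_p=\sup_{b>0}\min\big\{b^{\beta_0},\ \alpha^{-1/(2p)}b^\beta,\ (N_pb)^{-1/2}\big\},
\end{equation}
where the middle entry is $+\infty$ for $p=0$. This follows by intersecting each increasing entry with the decreasing one. Imagine that about $k$ items move by $\varepsilon$ during the last $b$ units of time. The first entry says that $\Theta_{\beta_0}$ permits the move. The second says that smooth movements of all items can imitate its moments through order $2p$. The third says that the moment of order $2p+2$ is too noisy to expose it.

If $k\leqslant\sqrt n$, then $\rho^*=N^{-\beta_0/(2\beta_0+1)}$, the rate of the rough class. The next result identifies when the rate of the smooth class is reached. Put
$$\kappa=\frac{\beta-\beta_0}{\beta_0(2\beta+1)},\qquad \xi_m=\frac{m(\beta+1)+1}{m(2\beta+1)+1},\qquad
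\xi^*(\nu)=\min_{m=1,2,\dots}\max\Big\{\frac12+\frac{m\kappa}\nu,\ \xi_m\Big\}.$$

\begin{corollary}[Exceptions needed for adaptation]\label{cor_stair}
In Theorem \ref{thm_main}, let $N\to\infty$, $n\asymp N^\nu$ and $k\asymp n^\xi$, with $\nu>0$ and $0\leqslant\xi\leqslant1$ fixed. If $\xi\geqslant\xi^*(\nu)$, then $\ell_k^*$ equals $N^{-\beta/(2\beta+1)}$ up to logarithmic factors. If $\xi<\xi^*(\nu)$, it is larger by a positive power of $N$.
\end{corollary}

The function $\xi^*$ has a flat step at each $\xi_m$. It exceeds $(\beta+1)/(2\beta+1)$ and tends to that value as $\nu\to\infty$. For $\beta_0=1$ and $\beta=2$, full adaptation is impossible when $\nu<2/5$. Beyond that point the staircase begins as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
$\nu$&$[\frac25,\frac65]$&$[\frac65,\frac{12}5]$&$[\frac{12}5,\frac{44}{15}]$&$[\frac{44}{15},\frac{22}5]$&$\to\infty$\\\hline
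$\xi^*(\nu)$&$\frac12+\frac1{5\nu}$&$\frac23$&$\frac12+\frac2{5\nu}$&$\frac7{11}$&$\to\frac35$
\end{tabular}
\end{center}

When a fixed fraction of the intervals may fail, the second moment suffices and the bounds agree up to constants.

\begin{theorem}[A fixed fraction of exceptions]\label{thm_frac}
Let $0<\beta_0<\beta\leqslant\bar\beta$, $n\geqslant n_0$ and $\alpha_0n\leqslant k\leqslant n/5$ for a constant $\alpha_0>0$. Then, with constants that may also depend on $\alpha_0$,
$$\ell_k^*\asymp N^{-\beta/(2\beta+1)}+(N\sqrt n)^{-\beta_0/(2\beta_0+1)}.$$
\end{theorem}

The procedure behind this upper bound is tuned to $\beta$, although it is honest on all of $\Theta_{\beta_0}$. Honesty costs only a constant factor exactly when $n\gtrsim N^{2\kappa}$. If $n\geqslant N^{1/\beta_0}$, this holds for every $\beta$.

One might hope to spend the exceptions on items that really are rough and still adapt on the others. The next result limits this.

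\begin{theorem}[Rough items]\label{thm_rough}
Let $\beta_0>0$, $n\geqslant n_0$ and $1\leqslant k_0\leqslant k\leqslant n/5$. For any $k$-honest intervals there is a $\bth\in\Theta_{\beta_0}$, in which all but at most $k_0$ items have the same score curve, such that
$$\E_{\bth}\bar\ell\geqslant c\Lambda^{-2}\sqrt{k_0/k}\ N^{-\beta_0/(2\beta_0+1)}.$$
\end{theorem}

In particular, $k/100$ rough items can force the rough rate, up to logarithms, on the average length. Finally, the Poisson schedule can be replaced by a repeated round robin.

\begin{corollary}[Fixed numbers of comparisons]\label{cor_fixed}
Suppose instead that each pair is compared exactly $M\geqslant30\log n$ times, at independent uniform times. If $n^3\geqslant2/\eta$, the bounds on $\ell_k^*$ in Theorems \ref{thm_main} and \ref{thm_frac} hold with $N=(n-1)M$.
\end{corollary}

The limit theorem of \citet{Tian} assumes $Mh\to\infty$ and $nMh^7\to0$. These imply $M^6/n\to\infty$, so the condition on $M$ holds in that regime.

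\section{Discussion}\label{sec_disc}

The smoothing bias of one item cannot be bounded adaptively from its record. The biases of many items have moments that can be estimated, and these bound all but a few of them. Theorem \ref{thm_main} shows, under its assumptions, that this information gives the shortest honest intervals up to logarithmic factors.

The results are theoretical. The constants in Algorithm \ref{alg} are conservative, we report no numerical study, and we have not analyzed the cost of computing the default center. Open questions include the exact logarithmic factors and the range $\beta_0<\beta/(2\beta+1)$ when $k=o(n)$. Schedules with unknown or outcome-dependent rates also need a new argument, because the winning times would no longer be independent Poisson processes with intensities of known form.

\appendix
\section{Proofs of the results in Section \ref{sec_theory}}

All the arguments below remain valid for $\eta\leqslant1/4$. This slack is used in Corollary \ref{cor_fixed}.

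\subsection{Proof of Theorem \ref{thm_cover}}

As in \citet{Tian}, a group inverse transfers errors in winning rates to errors in scores. We need a bound on it in every $\ell_r$ norm, which follows from a standard mixing argument.

\begin{lemma}[Group inverse]\label{lem_inverse}
For $\bvt,\bvt'\in\mathcal B$ there is a matrix $\bm A^\#$ such that $\bvt'-\bvt=\bm A^\#(\bta(\bvt')-\bta(\bvt))$ and, for all $\bm x$,
$$|\bm A^\#\bm x|_2\leqslant g_0^{-1}|\bm x|_2,\qquad|\bm A^\#\bm x|_r\leqslant\Gamma|\bm x|_r\quad(1\leqslant r\leqslant\infty).$$
Moreover, $|\bta(\bvt')-\bta(\bvt)|_\infty\leqslant|\bvt'-\bvt|_\infty/2$.
\end{lemma}

\begin{proof}
Let $a_{ij}$ be the average of $\sigma'$ between $\vartheta_i-\vartheta_j$ and $\vartheta'_i-\vartheta'_j$. Then $a_{ij}=a_{ji}\in[\sigma'(2L),1/4]$. We have $\bta(\bvt')-\bta(\bvt)=\bm A(\bvt'-\bvt)$, where $\bm A$ is the Laplacian with weights $M_{ij}a_{ij}/N$. This gives the last claim.

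The second smallest eigenvalue of $\bm A$ is at least $g_0$. Its group inverse
$$\bm A^\#=\int_0^\infty\big(e^{-t\bm A}-n^{-1}\bm1\bm1^\top\big)\,dt$$
thus has spectral norm at most $1/g_0$ and inverts $\bm A$ on centered vectors. Since $e^{-t\bm A}$ is stochastic, each row of the integrand has absolute sum at most $\min(2,\sqrt ne^{-g_0t})$. Splitting the integral at $t=(\log n)/(2g_0)$ bounds the absolute row sums of $\bm A^\#$ by $\Gamma$. The same holds for columns by symmetry, and Schur's test covers every $r$.
\end{proof}

\begin{lemma}[Moment bounds]\label{lem_moment}
Let $v_i=\int f(t)\tau_i(\bth(t))\,dt$. Then $|\bm v|_{2p}\leqslant\hat W_p(f)$ with probability at least $1-8\gamma$, and
$$\E\hat W_p(f)\leqslant3\Big(|\bm v|_{2p}+\frac{4p\|f\|_{L^2}}{\gamma\sqrt N}\,n^{-1/(4p)}\Big).$$
\end{lemma}

\begin{proof}
Write $r=2p$, $s^2=\|f\|_{L^2}^2/N$, $V=|\bm v|_r^r$ and $T=T_p(f)$. Let $U_i$ be the inner sum in \eqref{ustat}.

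For a Poisson process, the expected sum of a function over ordered tuples of distinct points is its integral against the product intensity \citep[Chapter 4]{Last}. Hence $\E U_i=v_i^r$. In $U_i^2$, two tuples can share exactly $l$ points in $\binom rl^2l!\leqslant\binom rlr^l$ ways. Each shared point contributes $N^{-1}\int f^2\tau_i\leqslant s^2$. Therefore
$$\Var U_i\leqslant\sum_{l=1}^r\binom rl(rs^2)^lv_i^{2(r-l)}=(v_i^2+rs^2)^r-v_i^{2r}.$$
If $v_i^2\geqslant r^2s^2/\gamma$, this is at most $(e^\gamma-1)v_i^{2r}\leqslant2\gamma v_i^{2r}$. Otherwise it is at most $(2r^2s^2/\gamma)^r\leqslant\gamma nT^2$. The $U_i$ are independent and $\sum_iv_i^{2r}\leqslant(nV)^2$, so
$$\E\hat V_p(f)=V,\qquad\Var\hat V_p(f)\leqslant2\gamma V^2+\gamma T^2\leqslant8\gamma(V/2+T)^2 .$$
Chebyshev's inequality gives $\hat V_p(f)\geqslant V/2-T$ with probability at least $1-8\gamma$. This is the first claim. Also $\E|\hat V_p(f)|\leqslant3V+T$. By Jensen's inequality, $\E\hat W_p(f)\leqslant(6V+4T)^{1/r}\leqslant3(V^{1/r}+T^{1/r})$.
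\end{proof}

\paragraph{Proof of Theorem \ref{thm_cover}:}
The sum $\hat\tau_i^{\,b_j}$ has terms bounded by $\|K\|_\infty/(Nb_j)$ and variance at most $\|K\|_\infty^2/(Nb_j)$. By Bernstein's inequality for Poisson sums, it deviates from its mean by more than $z_j$ with probability at most $2e^{-\Lambda_0}$. Put $\bm v^{(l)}=\bta^{b_{l+1}}-\bta^{b_l}$. Lemma \ref{lem_moment} and a union bound show that, with probability at least $1-\eta$,
$$|\hat{\bta}^{b_j}-\bta^{b_j}|_\infty\leqslant z_j\quad(j\leqslant J),\qquad|\bm v^{(l)}|_{2p}\leqslant\hat W_p(f_l)\quad(l<J,\ p\leqslant P).$$
This event involves neither $k$ nor $\bvt$, and we work on it.

Fix $k$ and $\bvt$, and let $j$ attain the minimum in \eqref{radius}. By Lemma \ref{lem_inverse},
$$\bth(1)-\bvt=\bm A^\#\bm y+\sum_{l=j}^{J-1}\bm A^\#\bm v^{(l)},$$
where
$$\bm y=\big(\hat{\bta}^{b_j}-\bta(\bvt)\big)+\big(\bta^{b_j}-\hat{\bta}^{b_j}\big)+\big(\bta(\bth(1))-\bta^{b_J}\big).$$
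By \eqref{bias}, $|\bm A^\#\bm y|_\infty\leqslant\hat r_k(\bvt)-\Gamma\sum_{l\geqslant j}d_{l,k}$. It remains to show that, for each $l$, fewer than $k/J$ coordinates of $\bm A^\#\bm v^{(l)}$ exceed $\Gamma d_{l,k}$ in absolute value.

If the first entry attains the minimum in \eqref{dj}, no coordinate does, by \eqref{bias}. Otherwise, for some $p$,
$$\sum_i|(\bm A^\#\bm v^{(l)})_i|^{2p}\leqslant n\big(\Gamma\hat W_p(f_l)\big)^{2p}=\frac kJ(\Gamma d_{l,k})^{2p},$$
which gives the required count. Summing over at most $J$ scales completes the proof. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm_main}}

Let $\bth\in\Theta_\beta$. It suffices to bound $\E\hat r_k(\bth(1))$. The default center has no larger radius, and Lemma \ref{lem_inverse} gives $\hat r_k(\bvt)\leqslant\hat r_k(\bth(1))+\Gamma|\bvt-\bth(1)|_\infty/2$ for any other center.

Put $h=N^{-1/(2\beta+1)}$, so that $h^\beta=(Nh)^{-1/2}\leqslant\rho^*$. In \eqref{radius}, take the first $j$ with $b_j\leqslant h$. By \eqref{bias} and integration of the Bernstein bound,
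$$\E|\bta(\bth(1))-\hat{\bta}^{b_j}|_\infty+z_j\leqslant C\Lambda h^\beta .$$
Also $b_J^{\beta_0}\leqslant N^{-\beta_0}\leqslant h^\beta$, by the condition on $\beta_0$.

For the increments, $|\bm v^{(l)}|_\infty\leqslant Cb_l^\beta$, $\|f_l\|_{L^2}\leqslant Cb_l^{-1/2}$ and $P/\gamma\leqslant C\Lambda^3$. Lemma \ref{lem_moment} gives $\E d_{l,k}\leqslant C\Lambda^{7/2}D(b_l)$, where
$$D(b)=\min\Big\{b^{\beta_0},\ \min_{1\leqslant p\leqslant P}\Big[\alpha^{-1/(2p)}b^\beta+(Nb)^{-1/2}(\sqrt n/k)^{1/(2p)}\Big]\Big\}.$$
We claim that $D(b)\leqslant3\rho^*$ for $b\leqslant h$. Note that $\alpha^{-1/(2P)}\leqslant e^{1/2}$ and $(\sqrt n/k)^{1/(2P)}\leqslant e^{1/4}$.

If $k\leqslant\sqrt n$, take $p=P$ and use $b^\beta\leqslant(Nb)^{-1/2}$. This gives $D(b)\leqslant\min\{b^{\beta_0},3(Nb)^{-1/2}\}\leqslant3\rho_0$.

If $k>\sqrt n$, we may assume that $b^{\beta_0}>\rho^*$. Let $p\geqslant1$ be the smallest integer with $\alpha^{-1/(2p)}b^\beta\leqslant2\rho^*$. Then $p\leqslant P$, because $b^\beta\leqslant\rho^*$. In formula \eqref{var} for $\rho_{p-1}$, the first two entries at this $b$ exceed $\rho^*$. Hence the third does not:
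$$(Nb)^{-1/2}(\sqrt n/k)^{1/(2p)}=(N_{p-1}b)^{-1/2}\leqslant\rho^*.$$
The claim follows. Summing over the scales and multiplying by $\Gamma$ gives $\E\hat r_k(\bth(1))\leqslant C\Lambda^{11/2}\rho^*$. Honesty is Theorem \ref{thm_cover}. \qed

\subsection{A lower bound from two priors}

Fix a smooth function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. For $0<b\leqslant1$ and $\bm v\in[-1/2,1/2]^n$, set
$$\phi_b(t)=\phi\Big(\frac{1-t}b\Big),\qquad\tilde\theta_i(t)=2\artanh\big(v_i\phi_b(t)\big),\qquad\theta_i^{\bm v}=\tilde\theta_i-\frac1n\sum_j\tilde\theta_j .$$
Each derivative of $\artanh(v\phi)$ of a given order is $O(|v|)$. Rescaling gives
\begin{equation}\label{member}
\max_i\|\theta_i^{\bm v}\|_{C^s}\leqslant C|\bm v|_\infty b^{-s},\qquad s\in\{\beta_0,\beta\}.
\end{equation}
By the prior $G$ we mean that $\bth=\bth^{\bm v}$, with the $v_i$ drawn independently from $G$. Write $m_j(G)$ for the $j$th moment of $G$.

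\begin{lemma}[Two priors]\label{lem_prior}
There are an absolute constant $C_1$ and a constant $c_1=c_1(\beta_0,L)>0$ with the following property. Let $n\geqslant n_0$, $1/(eN)\leqslant b\leqslant1$, $Q=C_1Nb\Lambda^2$ and $0<\varepsilon\leqslant u$. Let $G_0,G_1$ be symmetric laws on $[-u,u]$ such that
\begin{gather}
u\leqslant c_1b^{\beta_0},\qquad Qu^2\leqslant c_1,\qquad G_1(\{\varepsilon\})\geqslant2\alpha,\qquad m_2(G_1)\leqslant3P\varepsilon^2,\label{cond1}\\
n\sum_{j\geqslant1}\big(m_j(G_1)-m_j(G_0)\big)^2\frac{Q^j}{j!}\leqslant c_1.\label{cond2}
\end{gather}
Then any $k$-honest intervals satisfy $\Pp(\bar\ell>\varepsilon/100)\geqslant1/4$ under the prior $G_0$.
\end{lemma}

\begin{proof}
For small $c_1$, both priors are supported on $\Theta_{\beta_0}$, by \eqref{member}.

\emph{Step 1: separating the items.} We use the classical sudden-death description of the Bradley-Terry model; see \citet{Hamilton}. For a comparison at time $t$, let each participant $i$ repeatedly toss a $\pm1$ coin with mean $v_i\phi_b(t)$. At the first round in which the two coins differ, the item showing $+1$ wins. The odds of $+1$ are $e^{\tilde\theta_i(t)}$, so $i$ beats $j$ with probability $\sigma(\theta_i^{\bm v}(t)-\theta_j^{\bm v}(t))$.

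Consider the experiment that reveals the schedule and the first $R=\lceil3\log(200nN)\rceil$ rounds of every comparison in $[1-b,1]$. Earlier comparisons are fair and can be simulated. A round is tied with probability at most $5/8$, and the expected number of comparisons is at most $nN$. The coins therefore determine all remaining outcomes, except on an event of probability at most $0.005$. We run the interval procedure in this experiment, resolving undecided comparisons arbitrarily. Every probability changes by at most $0.005$.

The number of comparisons of one item in $[1-b,1]$ is Poisson with mean at most $Nb$. By a Chernoff bound, with probability at least $0.995$ all these numbers are at most $2Nb+\log(200n)$. Call such a schedule good. For a suitable $C_1$, each item then has at most $Q$ coins. Given the schedule, the pairs formed by $v_i$ and the coins of $i$ are independent across $i$ under either prior.

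\emph{Step 2: the two mixtures are close.} Fix a good schedule and an item. Let $\zeta_a$ be its coins, and let $\phi_a\in[0,1]$ be the corresponding values of $\phi_b$. Relative to fair coins, the likelihood is $F_v=\prod_a(1+v\phi_a\zeta_a)$. Put $F_G=\int F_v\,dG(v)$. By symmetry,
$$F_{G_0}\geqslant\int\sqrt{F_vF_{-v}}\,dG_0(v)\geqslant(1-u^2)^{Q/2}\geqslant1/2.$$
Products of distinct fair coins are orthonormal. Thus the chi-squared divergence for this item is at most
$$2\E_{\rm fair}(F_{G_1}-F_{G_0})^2\leqslant2\sum_{j\geqslant1}\big(m_j(G_1)-m_j(G_0)\big)^2\frac{Q^j}{j!}\leqslant\frac{2c_1}n .$$
For all items together it is at most $e^{2c_1}-1$. Including bad schedules, the two mixtures are within total variation distance $0.01$ when $c_1$ is small.

\emph{Step 3: the movers cannot be located.} Under the prior $G_1$, call an item ambiguous if $F_\varepsilon$ and $F_{-\varepsilon}$ are both at least $0.9F_{G_1}$. For such an item, each of $v_i=\pm\varepsilon$ has posterior probability at least $1.8\alpha$.

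On a good schedule and under fair coins, $F_\varepsilon$, $F_{-\varepsilon}$ and $F_{G_1}$ have mean one and variance at most $e^{c_1}-1$. The law of the item's coins under $G_1$ is also within total variation distance $\sqrt{e^{c_1}-1}$ of the fair law. For small $c_1$, an item is therefore ambiguous with probability at least $1-10^{-5}$. By Markov's inequality, at least $0.99n$ items are ambiguous with probability at least $0.99$.

\emph{Step 4: short intervals fail.} Suppose the conclusion is false. By Steps 1 and 2, $\bar\ell\leqslant\varepsilon/100$ with probability at least $0.735$ in the coin experiment under $G_1$. Hence, with probability at least $0.72$, there are at least $0.98n$ ambiguous items with $|I_i|\leqslant\varepsilon$. Condition on data and randomization for which this happens. The $v_i$ remain independent.

Enlarge each $I_i$ by $\varepsilon$ on both sides, and let $S$ count the enlarged intervals that miss $\tilde\theta_i(1)$. An interval of length at most $3\varepsilon$ cannot contain both of $\pm2\artanh\varepsilon$. So $S$ is a sum of independent indicators with mean $\mu\geqslant0.98\cdot1.8k\geqslant7k/4$. Chebyshev's inequality bounds the conditional probability of $S\leqslant k-1$ by
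$$\frac{\mu}{(3\mu/7+1)^2}\leqslant\frac7{12}.$$
Thus $\Pp(S\geqslant k)\geqslant0.72\cdot5/12=0.3$.

Finally, $|\tilde\theta_i(1)|\leqslant3|v_i|$ and $G_1$ is symmetric. The average of the $\tilde\theta_i(1)$ therefore exceeds $\varepsilon$ in absolute value with probability at most $27P/n\leqslant0.01$. Outside that event, each miss counted by $S$ is also a miss of $\theta_i^{\bm v}(1)$ by $I_i$. So at least $k$ intervals fail with probability at least $0.29>\eta+0.005$. This contradicts honesty.
\end{proof}

We obtain suitable priors by interpolation. Take nodes $0=x_0<\dots<x_m$ different from $\varepsilon^2$, and their Lagrange weights
$$w_l=\prod_{l'\neq l}\frac{\varepsilon^2-x_{l'}}{x_l-x_{l'}},\qquad\sum_lw_l=1.$$
Write $w_l^+$ and $w_l^-$ for the positive and negative parts. If $W:=4\alpha\sum_lw_l^+\leqslant1$, then
\begin{equation}\label{priors}
H_0=4\alpha\sum_lw_l^+\delta_{x_l}+(1-W)\delta_0,\qquad
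H_1=4\alpha\delta_{\varepsilon^2}+4\alpha\sum_lw_l^-\delta_{x_l}+(1-W)\delta_0
\end{equation}
are probability laws. Let $G_0,G_1$ be the symmetric laws of $v$ under which $v^2$ has law $H_0,H_1$, respectively. Then $G_1(\{\varepsilon\})=2\alpha$, the odd moments vanish, and
\begin{equation}\label{diff}
m_{2j}(G_1)-m_{2j}(G_0)=4\alpha\Big(\varepsilon^{2j}-\sum_lw_lx_l^j\Big).
\end{equation}
This difference is zero for $j\leqslant m$.

\subsection{Proof of the lower bound in Theorem \ref{thm_main}}

Since $N_P\leqslant eN$, we have $\rho_P\geqslant(eN)^{-\beta/(2\beta+1)}$. For $p>P$ we have $\rho_p\leqslant e^{1/2}N^{-\beta/(2\beta+1)}\leqslant e\rho_P$. Let $p$ maximize $\rho_p$ over $\{0,\dots,P\}$, so that $\rho_p\geqslant\rho^*/e$. With a small constant $c_2$, set
$$b=\frac1{N_p\rho_p^2},\qquad\varepsilon=u=\frac{c_2\rho_p}\Lambda .$$
Rearranging \eqref{rate} gives $\rho_p\leqslant b^{\beta_0}$ and, if $p\geqslant1$, $\alpha^{1/(2p)}\rho_p\leqslant b^\beta$. We have $b\leqslant1$ because $\rho_p\geqslant N_p^{-1/2}$. We have $b\geqslant\rho_P^{1/\beta_0}\geqslant1/(eN)$ by the condition on $\beta_0$. Moreover,
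\begin{equation}\label{snr}
Q\varepsilon^2=C_1c_2^2X^{-1/(p+1)} .
\end{equation}

We choose the priors in three cases. For $p\geqslant1$ put $a=5\alpha^{1/(2p)}\varepsilon$, so that $a\leqslant5c_2b^\beta$.
\begin{enumerate}
\item If $p=0$, use \eqref{priors} with the single node $0$. Then $W=4\alpha\leqslant1$ and $G_0=\delta_0$.
\item If $p\geqslant1$ and $a\geqslant\varepsilon$, let $G_0=G_1$ be uniform on $\{-\varepsilon,\varepsilon\}$.
\item If $p\geqslant1$ and $a<\varepsilon$, use \eqref{priors} with $x_l=la^2/p$ for $0\leqslant l\leqslant p$. This is allowed, because
$$W\leqslant4\alpha\sum_{l=0}^p\frac{(p\varepsilon^2/a^2)^p}{l!\,(p-l)!}\leqslant4\alpha\Big(\frac{2e\varepsilon^2}{a^2}\Big)^p=4\Big(\frac{2e}{25}\Big)^p<1.$$
\end{enumerate}
In every case \eqref{cond1} holds for small $c_2$. In the last two cases $G_0$ is supported on $[-a,a]$. By \eqref{member}, the prior $G_0$ is therefore always supported on $\Theta_\beta$.

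Condition \eqref{cond2} is trivial in the second case. In the other two, all nodes lie in $[0,\varepsilon^2]$. The remainder formula for Lagrange interpolation bounds the absolute value of \eqref{diff}, for $j>p$, by $4\alpha\binom j{p+1}\varepsilon^{2j}\leqslant4\alpha(2\varepsilon^2)^j$. By \eqref{snr} and $n\alpha^2\leqslant X^2$, the left side of \eqref{cond2} is at most
$$16n\alpha^2\sum_{j>p}\frac{(2Q\varepsilon^2)^{2j}}{(2j)!}\leqslant16n\alpha^2(2Q\varepsilon^2)^{2p+2}\leqslant16(2C_1c_2^2)^2\leqslant c_1.$$
Lemma \ref{lem_prior} gives $\ell_k^*\geqslant\varepsilon/400\geqslant c\rho^*/\Lambda$. \qed

\subsection{Proof of Theorem \ref{thm_frac}}

Let $h=N^{-1/(2\beta+1)}$ and $h_0=(N\sqrt n)^{-1/(2\beta_0+1)}\leqslant h$. The claimed rate is $h^\beta+h_0^{\beta_0}$.

\paragraph{Upper bound:}
Take $\gamma=\eta/16$ and $f=K_{h_0}-K_h$. Let $\bvt$ minimize $|\bta(\bvt)-\hat{\bta}^h|_2$ over $\mathcal B$, and use the radius
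$$r=\frac1{g_0\sqrt\alpha}\Big\{|\bta(\bvt)-\hat{\bta}^h|_2+\|K\|_\infty\sqrt{\frac2{\eta Nh}}+\hat W_1(f)+B_{\beta_0}h_0^{\beta_0}\Big\}.$$
We have $\E|\hat{\bta}^h-\bta^h|_2^2\leqslant\|K\|_\infty^2/(Nh)$. For $\bth\in\Theta_{\beta_0}$, Markov's inequality, Lemma \ref{lem_moment} and \eqref{bias} show that the expression in braces bounds $|\bta(\bth(1))-\bta(\bvt)|_2$ with probability at least $1-\eta$. On that event, Lemma \ref{lem_inverse} gives $|\bth(1)-\bvt|_2\leqslant\sqrt\alpha\,r$. Hence fewer than $k$ errors exceed $r$.

For $\bth\in\Theta_\beta$, comparing $\bvt$ with $\bth(1)$ bounds the expectation of the first term by $Ch^\beta$. Lemma \ref{lem_moment} gives
$$\E\hat W_1(f)\leqslant Ch^\beta+C(Nh_0)^{-1/2}n^{-1/4}=C(h^\beta+h_0^{\beta_0}).$$
Thus $\E r\leqslant C(h^\beta+h_0^{\beta_0})$.

\paragraph{Lower bound:}
Let $\bm\omega$ be uniform on $\{-1,1\}^n$, with average $\bar\omega$, and put $\theta_i(t)=(\omega_i-\bar\omega)\artanh(\varepsilon\phi_b(t))$. Then
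$$2\sigma(\theta_i(t)-\theta_j(t))-1=\tfrac12(\omega_i-\omega_j)\varepsilon\phi_b(t).$$
Let $F_{\bm\omega}$ be the likelihood ratio against $\bth\equiv\bm0$. Averaging over the fair outcomes and then over the Poisson schedule gives
$$\E_{\bm0}F_{\bm\omega}F_{\bm\omega'}=\exp(q\,\bm\omega^\top\bm{\mathcal L}\bm\omega'),\qquad q=\tfrac14\varepsilon^2b\|\phi\|_{L^2}^2\leqslant\tfrac14\varepsilon^2b .$$
The spectral norm of $\bm{\mathcal L}$ is at most $2N$. With probability at least $1-4/n$ we have $|\bar\omega|\leqslant1/2$, and then $\omega_i\theta_i(1)\geqslant\varepsilon/2$ for all $i$.

Suppose that some $k$-honest intervals have $\E\bar\ell\leqslant\varepsilon/100$ throughout $\Theta_\beta$. By Markov's inequality and $k\leqslant n/5$, for every $\bth\in\Theta_\beta$,
\begin{equation}\label{short}
\Pp_{\bth}\big(\text{at least }0.6n\text{ intervals cover and are shorter than }\varepsilon/2\big)\geqslant0.9-\eta\geqslant0.65.
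\end{equation}
We derive a contradiction for two choices of $(b,\varepsilon)$, with $c_3$ small.

First take $b=h_0$ and $\varepsilon=c_3h_0^{\beta_0}$, so that the random $\bth$ lies in $\Theta_{\beta_0}$. For independent $\bm\omega,\bm\omega'$,
$$\E\exp(q\,\bm\omega^\top\bm{\mathcal L}\bm\omega')\leqslant\E\exp(q^2\|\bm{\mathcal L}\bm\omega\|^2/2)\leqslant\exp(2q^2N^2n)\leqslant\exp(c_3^4/8).$$
The mixture is thus within total variation distance $0.1$ of $\Pp_{\bm0}$. Consider the event that at least $0.6n$ intervals contain $0$ and are shorter than $\varepsilon/2$. By \eqref{short}, it has probability at least $0.65$ under $\Pp_{\bm0}$. By honesty, it has probability at most $\eta+4/n$ under the mixture. This is a contradiction.

Next take $b=h$ and $\varepsilon=c_3h^\beta$, so that the random $\bth$ lies in $\Theta_\beta$. Estimate $\omega_i$ by the sign of the midpoint of $I_i$. By \eqref{short}, at least $0.6n$ signs are correct with probability at least $0.65-4/n$. If the data were drawn from $\Pp_{\bm0}$ independently of $\bm\omega$, Hoeffding's inequality would bound this probability by $e^{-n/50}$. Since $\E_{\bm0}F_{\bm\omega}^2\leqslant e^{c_3^2n/2}$, the Cauchy-Schwarz inequality bounds the actual probability by $\exp(c_3^2n/4-n/100)<1/2$. This is again a contradiction. \qed

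\subsection{Proof of Theorem \ref{thm_rough}}

With a small constant $c_4$, put
$$b=N^{-1/(2\beta_0+1)},\qquad u=\frac{c_4b^{\beta_0}}\Lambda,\qquad A=\frac{400k}{k_0},\qquad\varepsilon=\frac u{P\sqrt A}.$$
Use \eqref{priors} with $x_l=Al^2\varepsilon^2$ for $0\leqslant l\leqslant P$. Then $0<w_0<1$ and, for $l\geqslant1$,
$$|w_l|\leqslant\frac1{Al^2}\prod_{\substack{1\leqslant l'\leqslant P\\l'\neq l}}\frac{l'^2}{|l'^2-l^2|}=\frac1{Al^2}\cdot\frac{2(P!)^2}{(P-l)!\,(P+l)!}\leqslant\frac2{Al^2}.$$
Hence $\sum_{l\geqslant1}|w_l|\leqslant4/A$, $W\leqslant4\alpha(1+4/A)<1$ and $m_2(G_1)\leqslant(1+2P)\varepsilon^2$. Since $Qu^2=C_1c_4^2$, condition \eqref{cond1} holds.

The moments agree through order $2P+1$, and the $j$th moments differ by at most $u^j$. The left side of \eqref{cond2} is therefore at most $n(Qu^2)^{2P+2}\leqslant c_1$. By Lemma \ref{lem_prior}, $\bar\ell>\varepsilon/100$ with probability at least $1/4$ under the prior $G_0$.

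Under that prior, the expected number of nonzero $v_i$ is at most $16k/A=k_0/25$. So at most $k_0$ of them are nonzero with probability at least $0.96$. Some such $\bm v$ has $\Pp_{\bth^{\bm v}}(\bar\ell>\varepsilon/100)\geqslant0.2$. All items with $v_i=0$ have the same curve, and the theorem follows. \qed

\subsection{Proofs of the corollaries}

\paragraph{Proof of Corollary \ref{cor_stair}:}
We compare $\rho^*$ with $N^{-\beta/(2\beta+1)}$. If $\xi\leqslant1/2$, then $\xi<\xi^*(\nu)$, and $\rho_0$ is larger by a power of $N$.

Let $\xi>1/2$ and $m=\lfloor\nu(\xi-1/2)/\kappa\rfloor$. The quantity $N_p^{-\beta_0/(2\beta_0+1)}$ is $O(N^{-\beta/(2\beta+1)})$ exactly when $N_p\gtrsim N^{1+\kappa}$, that is, when $p<m$. For $p\geqslant1$, the second entry of $\rho_p$ has this order exactly when
$$\frac{1-\xi}{2p}\leqslant\frac{\beta(\xi-1/2)}{p+1},$$
that is, when $\xi\geqslant\xi_p$. The constants are uniform in $p$. When either condition fails, the corresponding entry is larger by a power of $N$.

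Since $\xi_p$ decreases in $p$, all the $\rho_p$ are $O(N^{-\beta/(2\beta+1)})$ if $m\geqslant1$ and $\xi\geqslant\xi_m$. Otherwise $\rho_m$ is larger by a power of $N$. By the same monotonicity, these two conditions together are equivalent to $\xi\geqslant\xi^*(\nu)$. \qed

\paragraph{Proof of Corollary \ref{cor_fixed}:}
For the upper bounds, draw an independent Poisson$(M/2)$ number for each pair and keep that many of its comparisons, chosen at random. If some number exceeds $M$, output empty intervals. This has probability at most $n^2e^{-M/6}\leqslant n^{-3}\leqslant\eta/2$. Otherwise the retained data coincide, under the natural coupling, with data from the Poisson schedule of rate $M/2$. Applying the Poisson procedure at level $\eta/2$ gives $k$-honest intervals with no greater expected length.

For the lower bounds, start from the Poisson schedule of rate $2M$. Except with probability $n^2e^{-M/4}\leqslant n^{-3}$, every pair has at least $M$ comparisons. Keep $M$ of them at random and apply the given procedure, or output empty intervals in the exceptional case. The result is honest at level $\eta+n^{-3}\leqslant1/4$ and has no greater expected length. Changing $N$ by a factor of two changes the rates only by constants. \qed

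\end{document}
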